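# ON OPTIMAL TRUNCATION IN AN IMPLEMENTATION OF THE FRANK AND WOLFE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An algorithm that calls an infinite subprocedure can be run only after one has decided where each call is to be cut off. Polak [1] showed that convergence can be secured in open loop, by prescribing a number of inner steps which grows with the iteration count, and he applied this idea to the Frank and Wolfe algorithm [2]. We shall ask how much can be gained, in that implementation, from any other choice of the numbers of inner steps. We consider nondegenerate problems of the following form.

**1.1. Problem:** Let $f^q:R^n\to R^1$, $q=1,\dots,m$, be twice continuously differentiable, with positive definite Hessians. Suppose that $T=\{z\mid f^q(z)\le0,\ q=1,\dots,m\}$ is compact with nonempty interior, and let $t\notin T$. Find the point $\hat z\in T$ nearest to $t$.

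We assume that the set $I$ of constraints active at $\hat z$ has $p<n$ elements, that their gradients at $\hat z$ are linearly independent, and that

$$t-\hat z=\sum_{q\in I}\mu_q\nabla f^q(\hat z),\qquad \mu_q>0. \tag{1.2}$$

We denote by $Y$ the subspace orthogonal to these gradients. The *error* of a point $z\in T$ is $e(z)=\frac12\|t-z\|^2-\frac12\|t-\hat z\|^2$. □

**1.3. Algorithm:** ($z_0\in T$; $\beta\in(0,1)$; a *schedule* of positive integers $j_0,j_1,\dots$)

0. Set $i=0$.
1. Set $z=z_i$, $j=j_i$, $x_0=z$, $k=0$.
2. Compute an optimal vertex $(\tau_k,h_k)$ of the linear program
$$\max\{\tau\mid \langle t-z,h\rangle\ge\tau;\ \ f^q(x_k)+\langle\nabla f^q(x_k),h\rangle\le-\tau,\ q=1,\dots,m;\ \ \|h\|_\infty\le1\}.$$
3. If $\tau_k=0$, set $\lambda_k=0$. Otherwise let $\lambda_k$ be the largest of $\beta,\beta^2,\dots$ such that $x_k+\lambda_kh_k\in T$.
4. Set $x_{k+1}=x_k+\lambda_kh_k$ and increase $k$ by one. If $k<j$, go to 2.
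5. Let $z_{i+1}$ be the point of the segment $[z,x_j]$ nearest to $t$. Increase $i$ by one and go to 1. □

**Comment:** This is algorithm (4.10) of [1], whose inner loop is a method of feasible directions of the Topkis and Veinott type [3]. We have made two changes. The schedule is arbitrary, whereas the truncation functions of [1] force $j_i\ge i+2$. Also, when the linear program has several solutions, we require that a vertex be chosen by some fixed rule, as in the simplex method.

**1.4. Definition:** The *work* spent on $z_i$ is $W_i=j_0+\dots+j_{i-1}$. Iteration $i$ is *single* if $j_i=1$ and *multiple* otherwise. We write $e_i=e(z_i)$. □

With its subproblems solved exactly, the Frank and Wolfe algorithm converges linearly on problem (1.1) [4]. In Section 2 we shall see that two inner steps preserve this rate when $p=1$. In Section 3 we give a curvature condition under which, from an open set of starting points, no schedule does better than order $1/W$ for work $W$.

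Our main result is in Section 4. Suppose that $p\ge2$, that the active constraints are balls written with identity Hessians, and that $z_0$ is near $\hat z$ and does not give all of them the same value. Put $a=1+\sum_{q\in I}\mu_q$. Then the least error attainable with a given budget $W$ has the following exact order.

| Schedules allowed | Least error |
|---|---|
| truncation functions of [1] | $W^{-1}$ |
| nondecreasing schedules | $W^{-a}$ |
| all schedules | $W^{-a-1}$ |

Every $a>1$ occurs with two balls in $R^3$. To attain the last order, a schedule must spend a fixed fraction of its whole budget on one of its first few iterations. Both improvements require a schedule that depends on the budget.

The closest earlier result is the example of Pironneau and Polak [5], which shows that the Topkis and Veinott method need not converge linearly. The lower bounds for Frank and Wolfe methods in [6], [7], [8] count exact solutions of the subproblem, and so do not bear on truncation. From Canon and Cullum [6] we borrow the device of comparing a product $\prod(1-\lambda_k)$ with the sum $\sum\lambda_k^2$.

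Schedules for inexact gradient and proximal methods are optimized in [9], [10] by minimizing an upper bound on the error, and those found in [9] are constant or nondecreasing. Here we optimize the error itself, with lower bounds valid for every schedule. Finally, it is known that inexact Krylov methods tolerate decreasing precision [11]. In our setting, decreasing the number of inner steps is necessary for the optimal order.

## 2. CONVERGENCE UNDER AN ARBITRARY SCHEDULE

Throughout, $c$ and $C$ denote positive constants, small and large respectively, which depend only on the problem and on $\beta$. They may change from line to line.

When describing one iteration we write $z,j,z'$ for $z_i,j_i,z_{i+1}$. We suppose that $z\ne\hat z$, since the algorithm does not move from $\hat z$. Let $v(z)$ be the unique maximizer of $\langle t-z,\cdot\rangle$ on $T$, and set

$$g(z,x)=\langle t-z,v(z)-x\rangle,\quad g_k=g(z,x_k),\quad s_q=-f^q,\quad s=\min_q s_q,$$

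$$d=x_j-z,\qquad P=\langle t-z,d\rangle=g_0-g_j,\qquad \Delta=e(z)-e(z').$$

Then $v(\hat z)=\hat z$, $e(z)=g(\hat z,z)+\frac12\|z-\hat z\|^2$, and $g_0\ge e(z)$ by convexity. Step 5 gives

$$z'=z+\gamma d,\qquad\gamma=\min\{1,P/\|d\|^2\},\qquad\Delta\ge\gamma P/2. \tag{2.1}$$

**2.2. Lemma:** In every iteration,

$$\tau_k\ge cg_k,\qquad\lambda_k\ge c\big(\tau_k+\sqrt{s(x_k)}\big), \tag{2.3}$$

$$g_j\le C/j,\qquad P\ge c\min\{e(z),\,je(z)^2\}. \tag{2.4}$$

**Proof:** Fix an interior point $y$ of $T$. By strict convexity, $f^q(y)<0$ for all $q$. Let $w=(1-\theta)v(z)+\theta y$, where $\theta$ is a sufficiently small fixed multiple of $g_k$. Then $\langle t-z,w-x_k\rangle\ge g_k/2$ and $f^q(w)\le-cg_k$. By convexity, $h=(w-x_k)/\max\{1,\operatorname{diam}T\}$ is feasible in step 2 with $\tau=cg_k$.

Next, for $\lambda\in[0,1]$,
$$s_q(x_k+\lambda h_k)\ge(1-\lambda)s_q(x_k)+\lambda\tau_k-C\lambda^2.$$
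Hence every step $\lambda\le c\max\{\tau_k,\sqrt{s(x_k)}\}$ is feasible, which proves (2.3) when $\tau_k>0$. If $\tau_k=0$, then $x_k=v(z)$ and $s(x_k)=0$.

Finally, $g_{k+1}\le g_k-\lambda_k\tau_k\le g_k-cg_k^2$. Thus $g_j\le g_0/(1+cjg_0)$, and (2.4) follows. □

Now let $U=\{z\in T\mid e(z)<\varepsilon\}$, where $\varepsilon\le1/4$ is small. The algorithm never leaves $U$. As $\varepsilon\to0$, the sets $\{x\in T\mid\langle t-z,x-z\rangle\ge0\}$, $z\in U$, shrink uniformly to $\hat z$, by compactness and the uniqueness of $v(\hat z)$. These sets contain $v(z)$ and all the $x_k$. Therefore the Kuhn–Tucker conditions at $v=v(z)$ read

$$t-z=\sum_{q\in I}\mu_q(z)\nabla f^q(v), \tag{2.5}$$

with $\mu_q(z)$ close to $\mu_q$. In particular, $f^q(v)=0$ for $q\in I$. By Taylor's theorem, for $x\in T$ there are $\xi_q\in T$ such that

$$g(z,x)=\sum_{q\in I}\mu_q(z)\Big[s_q(x)+\tfrac12\langle x-v,\nabla^2f^q(\xi_q)(x-v)\rangle\Big]. \tag{2.6}$$

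**2.7. Lemma:** If $\varepsilon$ is sufficiently small and $z\in U$, then:

(i) $\langle t-z,h_k\rangle=\tau_k$, and $\langle\nabla f^q(x_k),h_k\rangle=s_q(x_k)-\tau_k$ for $q\in I$.

(ii) $\|h_k\|\ge c$ and $\lambda_k\le1/2$. Both $\tau_k$ and $\operatorname{dist}(h_k,Y)$ tend uniformly to zero with $\varepsilon$.

(iii) $\|x_k-v(z)\|\le C\tau_k$.

(iv) $s(x_{k+1})\le s(x_k)+\lambda_k\tau_k-c\lambda_k^2$.

(v) $\|z-\hat z\|\le\|z-v(z)\|\le C\|z-\hat z\|$.

**Proof:** We drop the index $k$. By duality,

$$\tau=\min_u\Big\{\sum_{q=1}^mu_qs_q(x)+\Big\|u_0(t-z)-\sum_{q=1}^mu_q\nabla f^q(x)\Big\|_1\Big\}, \tag{2.8}$$

where $u\ge0$ and $\sum_{q=0}^m u_q=1$. At $x=z=\hat z$ the minimum is zero. Its only minimizer has $u_q=u_0\mu_q$ for $q\in I$ and $u_q=0$ for the inactive constraints. Hence, for small $\varepsilon$, $\tau$ is small and a minimizer $u$ satisfies $u_0\ge c$ and $u_q\ge c$ for $q\in I$. Complementary slackness gives (i), and (i) shows that $\operatorname{dist}(h,Y)\to0$.

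At a vertex, at least $n+1$ constraints hold with equality, and (i) accounts for only $p+1\le n$ of them. So either $\|h\|_\infty=1$, or $\langle\nabla f^q(x),h\rangle=s_q(x)-\tau\ge c$ for an inactive $q$. In both cases $\|h\|\ge c$. Since $x$ and $x+\lambda h$ are both near $\hat z$, we get $\lambda\le1/2$.

For (iii), put $r=\|x-v\|$. By (2.8), $s_q(x)\le C\tau$ for $q\in I$, and $u_q\le C\tau$ for inactive $q$. Therefore the vector $w=u_0(t-z)-\sum_{I}u_q\nabla f^q(x)$ has norm at most $C\tau$. Let $y$ be the projection of $x-v$ on the subspace orthogonal to the $\nabla f^q(v)$, $q\in I$. Since $\langle\nabla f^q(v),x-v\rangle=-s_q(x)+O(r^2)$, we have $\|x-v-y\|\le C(\tau+r^2)$.

Put $\zeta=\sum_Iu_q(\nabla f^q(x)-\nabla f^q(v))$. By (2.5), $\langle\zeta,y\rangle=-\langle w,y\rangle$, and so
$$cr^2\le\langle\zeta,x-v\rangle\le C\tau r+Cr(\tau+r^2).$$
As $r$ is small, (iii) follows.

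By (i), for $q\in I$ and $0\le\lambda\le\lambda_k$ there is a $\xi_q\in[x_k,x_{k+1}]$ with

$$s_q(x+\lambda h)=(1-\lambda)s_q(x)+\lambda\tau-\tfrac12\lambda^2\langle h,\nabla^2f^q(\xi_q)h\rangle. \tag{2.9}$$

Choosing $q\in I$ with $s_q(x)=s(x)$, we obtain (iv).

Finally, (2.6) and $\langle t-z,v-\hat z\rangle\ge0$ give
$$c\|v-\hat z\|^2\le g(\hat z,v)\le\langle\hat z-z,v-\hat z\rangle,$$
which implies both inequalities in (v). □

**2.10. Lemma:** Let $z\in U$. In a single iteration, $z'=z+\sigma h_0$ with $0<\sigma\le\lambda_0$, and

$$\|z-\hat z\|\le C\sigma,\qquad\sigma^2\le C\sigma\tau_0\le C\Delta. \tag{2.11}$$

In a multiple iteration,

$$\lambda_k^2+\lambda_{k+1}^2\le C(\lambda_k\tau_k+\lambda_{k+1}\tau_{k+1}),\qquad0\le k\le j-2, \tag{2.12}$$

$$s(z)+\|z-\hat z\|^2\le C\sum_{k<j}\lambda_k^2\le CP\le C\Delta. \tag{2.13}$$

In both cases $\Delta\ge c\min\{e(z),je(z)^2\}$.

**Proof:** In a single iteration, $\sigma=\min\{\lambda_0,\tau_0/\|h_0\|^2\}$, so that $c\tau_0\le\sigma\le C\tau_0$. Now (2.11) follows from (2.1) and (2.7)(iii),(v). Also $\Delta\ge c\tau_0^2\ge ce(z)^2$.

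Consider a multiple iteration. By (2.7)(ii),(iii),
$$c\lambda_k\le\|x_{k+1}-x_k\|\le C(\tau_k+\tau_{k+1}).$$
Since $\tau_l^2\le C\lambda_l\tau_l$ for every $l$, this bounds $\lambda_k^2$ as required in (2.12). Two applications of (2.7)(iv), together with $s(x_k)\le C\lambda_k^2$, then bound $\lambda_{k+1}^2$.

Summing (2.12) gives $\sum\lambda_k^2\le CP$. Next,
$$\|d\|\le\|x_0-v\|+\|x_{j-1}-v\|+C\lambda_{j-1}\le C(\lambda_0+\lambda_{j-1}).$$
Hence $\gamma\ge c$ and $\Delta\ge cP$. The first inequality of (2.13) follows from (2.3) and (2.7)(iii),(v) at $k=0$. The last assertion follows from (2.4). □

**2.14. Theorem:** Consider algorithm (1.3) on problem (1.1), with any $z_0\in T$.

(i) For every schedule, $e_i=O(1/i)$. If $z_0\in U$, then $e_i\le C/i$.

(ii) For bounded schedules, and for $j_i=i+2$, we have $e_i=O(1/W_i)$.

(iii) If $p=1$ and $j_i\equiv2$, then $e_i\to0$ linearly.

**Proof:** By (2.1) and (2.4), $\Delta\ge ce(z)^4$ throughout $T$, so the iterates enter $U$. We may suppose that they never reach $\hat z$. By (2.10), the numbers $y_i=1/e_i$ then satisfy $y_{i+1}\ge y_i+c\min\{y_i,j_i\}$. This proves (i), and (ii) for bounded schedules.

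For $j_i=i+2$, induction starting at a sufficiently large index gives $y_i\ge bi^2$, provided that $b\in(0,c/3]$ is small enough for this to hold at the start.

If $p=1$, then (2.6) gives $e(z)\le C(s(z)+\|z-\hat z\|^2)$, and (2.13) yields $\Delta\ge ce(z)$. □

## 3. A LOWER BOUND FOR ALL SCHEDULES

The next theorem holds for all schedules simultaneously. It therefore covers every adaptive rule for stopping the inner loop as well.

**3.1. Theorem:** Suppose that in problem (1.1) there are real numbers $w_q$, $q\in I$, of any sign, such that

$$\sum_{q\in I}w_q=1,\qquad\sum_{q\in I}w_q\langle y,\nabla^2f^q(\hat z)y\rangle=0\quad\text{for all }y\in Y. \tag{3.2}$$

Then there is an open set $V\subset T$, with $\hat z$ in its closure, having the following property. For each $z_0\in V$ there is a $W^*>0$ such that $e_i\ge c/(W^*+W_i)$ for every schedule and every $i$.

**Comment:** For $n=3$ and $p=2$, condition (3.2) says only that the two active constraints have different second derivatives in the direction of their common edge. In general it holds whenever $p>(n-p)(n-p+1)/2$ and the Hessians restricted to $Y$ are in general position.

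**Proof:** Suppose that $1\in I$. With $\eta>0$ to be chosen, put
$$\varphi=\sum_{q\in I}w_qs_q+\eta s_1-K\sum_{q\in I}s_q^2.$$
The Hessian at $\hat z$ of the first two terms together is negative definite on $Y$. That of the last term is $-2K\sum_I\nabla f^q(\hat z)\nabla f^q(\hat z)^T$, which is negative semidefinite with kernel $Y$. Hence, by Finsler's lemma, we can choose $K=K(\eta)$ so that $\varphi$ is concave on a ball about $\hat z$. We reduce $\varepsilon$ so that this ball contains all the $x_k$. The constants of Section 2 remain valid.

For $q\in I$ and $0\le\lambda\le\lambda_k$, relation (2.9) and the convexity of the square give
$$s_q(x_k+\lambda h_k)^2\le(1-\lambda)s_q(x_k)^2+\lambda\tau_k^2.$$
By (2.7)(ii) and (3.2), a further reduction of $\varepsilon$ ensures that $Kp\tau_k\le\eta$ and $\sum_I w_q\langle h_k,\nabla^2f^q(\xi_q)h_k\rangle\le\eta$. Consequently,

$$\varphi(x_k+\lambda h_k)\ge(1-\lambda)\varphi(x_k)+\lambda\tau_k-C_1\eta\lambda^2, \tag{3.3}$$

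where $C_1$ does not depend on $\eta$.

Consider a multiple iteration with $\varphi(z)>0$, and let $\omega_k=\prod_{k<l<j}(1-\lambda_l)$. Since $\omega_k\le\omega_{k+1}\le2\omega_k$, relation (2.12) implies
$$\sum_k\omega_k\lambda_k^2\le C_2\sum_k\omega_k\lambda_k\tau_k.$$
We take $C_2$ so large that also $\sigma^2\le C_2\sigma\tau_0$ in (2.11), and we fix $\eta=1/(2C_1C_2)$. Iterating (3.3), we find that $\varphi(x_j)\ge y_j$, where
$$y_0=\varphi(z),\qquad y_{k+1}=(1-\lambda_k)y_k+\lambda_k^2/(2C_2).$$
Now $y_{k+1}\ge y_k/2$, and maximization over $\lambda_k$ shows that $y_k-y_{k+1}\le C_2y_k^2/2$. Hence $1/y_{k+1}\le1/y_k+C_2$. By concavity, $\varphi(z')\ge\min\{\varphi(z),\varphi(x_j)\}>0$, and therefore

$$1/\varphi(z')\le1/\varphi(z)+C_2j. \tag{3.4}$$

For a single iteration, (3.4) follows in the same way from (3.3) with $\lambda=\sigma$.

By (2.6), $\varphi\le Ce$ on $U$. The bound thus holds with $W^*=1/(C_2\varphi(z_0))$ on the set $V=\{z\in\operatorname{int}U\mid\varphi(z)>0\}$. If $\langle\nabla f^q(\hat z),y\rangle=-1$ for all $q\in I$, then $\hat z+\theta y\in V$ for all small $\theta>0$. □

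## 4. OPTIMAL SCHEDULES FOR AN INTERSECTION OF BALLS

In this section we assume, in addition to (1.1), that $p\ge2$ and that
$$f^q(z)=\tfrac12\big(\|z-o_q\|^2-\rho_q^2\big),\qquad q\in I.$$
The centers $o_q$ and the radii $\rho_q$ are arbitrary. We put $M=\sum_I\mu_q$ and $a=1+M$. We fix a starting point $z_0\in U$ at which the values $f^q(z_0)$, $q\in I$, are not all equal.

**4.1. Theorem:** Under these assumptions, let $E(W)$ be the least value of $e_N$ over all $N$ and all schedules of a given class with $W_N\le W$. As $W\to\infty$, $E(W)$ lies between two positive multiples, depending on $z_0$, of

(i) $W^{-1}$, for the schedules with all $j_i\ge2$, and also for those given by the truncation functions of [1];

(ii) $W^{-a}$, for nondecreasing schedules;

(iii) $W^{-a-1}$, for arbitrary schedules.

**4.2. Example:** In $R^3$, take the balls of radius $\sqrt2$ about $(0,0,\pm1)$, and $t=(a,0,0)$ with any $a>1$. Then $\hat z=(1,0,0)$ and $M=a-1$. The theorem applies to every feasible $z_0$ near $\hat z$ whose third coordinate is not zero. □

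The proof requires four lemmas. Define
$$S=\sum_{q\in I}\mu_qs_q,\qquad D=S-Ms,\qquad Q(x)=\tfrac12\|x-\hat z\|^2,\qquad H(x)=\langle t-\hat z,\hat z-x\rangle.$$
Thus $D$ measures the imbalance among the active slacks. By (2.6),

$$H=S+MQ,\qquad e=H+Q=D+Ms+aQ,\qquad0\le D\le S\le H\le e\le CH. \tag{4.3}$$

We write $D_i,H_i,Q_i$ for the values at $z_i$, and $\Delta_i,\sigma_i$ for the quantities of iteration $i$. By assumption, $D_0>0$.

**4.4. Lemma:** In every iteration, $D(x_{k+1})=(1-\lambda_k)D(x_k)$ and $D(x_j)\le D(z')\le D(z)$. In a multiple iteration, $\Delta\ge c(e(z)-D(z))$. In a single iteration,

$$D(z')=(1-\sigma)D(z),\qquad H(z')=H(z)-\sigma S(z)/a. \tag{4.5}$$

**Proof:** The differences $s_q-s_{q'}$, $q,q'\in I$, are affine functions. By (2.9), a step $\lambda h_k$ multiplies all of them by $1-\lambda$. The passage from $z$ to $z'$ therefore multiplies them by $1-\gamma+\gamma\prod(1-\lambda_k)$. This proves the statements about $D$. The bound on $\Delta$ follows from (2.13) and (4.3).

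Adding the two equations of (2.7)(i) at $x_0=z$, we get $\langle t-o_q,h_0\rangle=s_q(z)$. By (1.2), $\sum_I\mu_q(t-o_q)=a(t-\hat z)$. Hence $\langle t-\hat z,h_0\rangle=S(z)/a$. □

Thus multiple iterations quickly remove all of the error except $D$, and the task of a schedule is to make $D$ small.

Let $\Lambda_i=\sigma_i$ for a single iteration, and $\Lambda_i=\sum_k\lambda_k$ for a multiple one. In either case the squares of the terms of $\Lambda_i$ sum to at most $C\Delta_i$. Since $1-\lambda\ge\exp(-\lambda-\lambda^2)$ on $[0,1/2]$, we obtain, for $b\le N$,

$$D_N\ge cD_b\exp\Big(-\sum_{b\le i<N}\Lambda_i\Big). \tag{4.6}$$

In particular, all $D_i$ and $e_i$ are positive. The Cauchy–Schwarz inequality gives

$$\sum_{b\le i<N}\Lambda_i\le C\sqrt{(W_N-W_b)\,e_b}. \tag{4.7}$$

**4.8. Lemma:** In every iteration,
$$\Lambda_i\le C\big(\sqrt{e_i}+j_iD_i\big),\qquad D_{i+1}\ge c\min\{D_i,1/j_i\}.$$

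**Proof:** For single iterations, use (2.11) and (4.5). For a multiple iteration we shall show that

$$D(x_k)\le\delta\quad\text{implies}\quad\sum_{k\le l<j}\lambda_l\le C\big(\sqrt{e(z)}+j\delta\big). \tag{4.9}$$

Let $D^z$ and $M^z$ be defined as $D$ and $M$ were, with $\mu_q(z)$ in place of $\mu_q$. Then $D^z\le CD$, each inner step multiplies $D^z$ by $1-\lambda_l$, and (2.6) becomes
$$g_l=D^z(x_l)+M^z\big(s(x_l)+\tfrac12\|x_l-v\|^2\big).$$
For $l<j$, the last term is at most $C\lambda_l^2$, by (2.3) and (2.7)(iii). Put $R_l=\lambda_l^2+\dots+\lambda_{j-1}^2$. Summing (2.7)(iv), we find for $k\le l<j$ that
$$cR_l\le s(x_l)+g_l-g_j\le C\lambda_l^2+C\delta(\lambda_l+\dots+\lambda_{j-1})\le C\lambda_l^2+C\delta\sqrt{jR_l}.$$
Hence $R_l\le C_3(\lambda_l^2+j\delta^2)$ for some $C_3\ge1$.

As long as $R_l\ge2C_3j\delta^2$, we have $R_{l+1}\le(1-1/(2C_3))R_l$. The corresponding $\lambda_l$ therefore sum to at most $C\sqrt{R_k}\le C\sqrt{e(z)}$. The remaining ones sum to at most $\sqrt{j\cdot2C_3j\delta^2}$. This proves (4.9), and the case $k=0$ is the first assertion.

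For the second, take $\delta=1/j$. If $D(x_j)>\delta$, there is nothing to prove. Otherwise, let $k$ be the first index with $D(x_k)\le\delta$. Then $D(x_k)\ge\min\{D(z),\delta/2\}$, and (4.9) gives $D(z')\ge D(x_j)\ge cD(x_k)$. □

**4.10. Lemma:** If iterations $b,\dots,N-1$ are all single, then
$$\sum_{b\le i<N}\sigma_i\le a\log(e_b/e_N)+Ce_b^{1/4}.$$

**Proof:** By (2.11), $Q_i\le C\Delta_i$ and $\sigma_i\le C\sqrt{e_i}$. Hence (4.3) and (4.5) give

$$\sigma_i=a\frac{H_i-H_{i+1}}{H_i}+\frac{M\sigma_iQ_i}{H_i}\le a\log\frac{H_i}{H_{i+1}}+C\Delta_ie_i^{-1/2}. \tag{4.11}$$

Note that $\sum_{i\ge b}\Delta_ie_i^{-\theta}\le\int_0^{e_b}u^{-\theta}du$ for $0<\theta<1$.

Let $l$ be the last index in $[b,N]$ with $Q_l\le e_l^{3/2}$, and let $l=b$ if there is none. If $l>b$, then $H_l\ge e_l(1-\sqrt{e_l})$, while $H_b\le e_b$. Summing (4.11), we obtain
$$\sum_{b\le i<l}\sigma_i\le a\log(e_b/e_l)+C\sqrt{e_b}.$$
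The term $\sigma_l$, if present, is at most $C\sqrt{e_b}$. For $l<i<N$ we have $\sigma_i\ge c\sqrt{Q_i}\ge ce_i^{3/4}$, so that $\sigma_i\le C\Delta_i/\sigma_i\le C\Delta_ie_i^{-3/4}$. These terms sum to at most $Ce_b^{1/4}$. □

**4.12. Lemma:** Let $W_N\le W$ and $\delta=1/W$. Suppose that $D_N\le\delta$, and let $b$ be the first index with $D_b\le\delta$. Then
$$D_N\ge c\min\{D_0,\delta\}\,\min\{1,(\delta/e_b)^a\}.$$
If all iterations are multiple, the last factor may be omitted.

**Proof:** By (4.8), $D_b\ge c\min\{D_0,\delta\}$. In view of (4.6), it remains to bound $\sum_{b\le i<N}\Lambda_i$.

Let $b'$ be the first index in $[b,N]$ with $e_{b'}\le2\delta$, and let $b'=N$ if there is none. By (4.7), the iterations from $b'$ on contribute at most $C$. We may therefore suppose that $b'>b$.

For $b\le i<b'$ we have $D_i\le\delta\le e_i/2$. By (4.4), each multiple iteration in this range satisfies $e_{i+1}\le(1-c)e_i$. The sum of $e_i^{1/4}$ over these iterations is therefore at most $C$. By (4.8), they contribute at most $C+CW\delta\le C$.

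The single iterations with $b\le i<b'-1$ fall into maximal runs. Each run, except possibly the first, directly follows one of the multiple iterations just considered. Thus the remainder terms in (4.10) sum to at most $C$, and the runs contribute at most
$$a\log(e_b/e_{b'-1})+C\le a\log(e_b/\delta)+C.$$
A single iteration at $b'-1$ contributes at most $1$. □

**Proof of Theorem 4.1:** We begin with the lower bounds. Let $W_N\le W$ and $\delta=1/W$, and recall that $e_N\ge D_N$. If $D_N>\delta$, all three bounds hold. Otherwise, (4.12) gives those in (i) and (iii) at once, since $e_b\le1$.

A nondecreasing schedule consists of $N_1$ single iterations followed by multiple ones. Among the single iterations, those with $e_{i+1}>2\delta$ contribute at most $a\log W+C$ to $\sum\Lambda_i$, by (4.10). The next contributes at most $1$, and the rest at most $C$, by (4.7). Hence $D_{N_1}\ge cD_0W^{-a}$. Applying (4.12) with $z_{N_1}$ as the starting point, we obtain the lower bound in (ii).

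We turn to the upper bounds. That in (i) is contained in (2.14)(ii). For the others we make two observations.

First, in a single iteration $H(z')\ge(1-\sigma/a)H(z)$, and $(1-\sigma/a)^a\ge1-\sigma$. Thus $D/H^a$ does not increase. By (2.14)(i), $N$ single iterations from a point $z\in U$, $z\ne\hat z$, reduce $D$ to at most $D(z)\,(C/(NH(z)))^a$.

Second, once $D\le D^*$, lemma (4.4) shows that every further multiple iteration satisfies $e(z')-D^*\le(1-c)(e(z)-D^*)$.

Consequently, $N$ single iterations from $z$, followed by $N$ iterations with $j=2$, cost $3N$ and leave an error of at most

$$D(z)\Big(\frac{C}{NH(z)}\Big)^a+(1-c)^N. \tag{4.13}$$

Taking $z=z_0$ proves (ii). To prove (iii), we shall use work $N+O(1)$ to reach a point where $D\le C/N$ while $H$ is still bounded away from zero.

We claim that the schedule $j_i\equiv1$ produces a point $z=z_b$ such that

$$g(z,z)>\|z-v(z)\|^2,\qquad v(z)\ne\hat z. \tag{4.14}$$

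Along this schedule, $\liminf\sigma_i^2/e_i=0$. Otherwise $e_i$ would decrease geometrically, by (2.11), and $\sum\sigma_i$ would be finite. Then $H_i\ge H_0\prod_{l<i}(1-\sigma_l/a)$ could not tend to zero, contrary to (2.14).

Take a large $i$ with $\sigma_i^2/e_i$ small. Both $z_i$ and $z_{i+1}$ lie within $C\sigma_i$ of $\hat z$, and $e_{i+1}\ge H_i/2\ge ce_i$. By (2.7)(v), both points satisfy
$$\|z-v(z)\|^2\le C\sigma_i^2<e(z)\le g(z,z).$$
If both also satisfied $v(z)=\hat z$, then (2.5) would make $z_{i+1}-z_i$ orthogonal to $Y$. For large $i$ this contradicts (2.7)(ii). The claim is proved.

Now perform these $b$ single iterations, and then one iteration with $j_b=N$. By (2.4) and (2.6), $D(x_N)\le Cg_N\le C/N$, and $x_N\to v(z_b)$ as $N\to\infty$. By (4.14) and (2.1), $\gamma=1$ for large $N$, so that $z_{b+1}=x_N$. Moreover,
$$H(z_{b+1})\to H(v(z_b))\ge MQ(v(z_b))>0.$$
Applying (4.13) at $z_{b+1}$, we obtain an error $O(N^{-a-1})$ for a total work of $b+4N$. □

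The last schedule begins with what is nearly an exact iteration, and it depends on $W$. We shall now show that neither feature can be avoided.

**4.15. Theorem:** Let the assumptions of (4.1) hold.

(i) For every $K>0$ there are $\kappa>0$ and $i^*$, independent of $W$, with the following property. For all large $W$, any schedule with $W_N\le W$ and $e_N\le KW^{-a-1}$ has $j_i\ge\kappa W$ for some $i\le i^*$.

(ii) Every infinite schedule satisfies $\limsup_{i\to\infty}W_ie_i>0$.

**Proof:** (i) For large $W$ we have $D_N\le\delta<D_0$, and (4.12) gives $K\delta^a\ge c\min\{1,(\delta/e_b)^a\}$. Hence $e_b\ge(c/K)^{1/a}$. By (2.14)(i), $b$ is at most some $i^*$ independent of $W$. Let $J=\max_{i<b}j_i$. Repeated use of (4.8) gives
$$1/W\ge D_b\ge c^{\,i^*}\min\{D_0,1/J\},$$
so that $J\ge c^{\,i^*}W$ for large $W$.

(ii) Suppose that $W_ie_i\to0$. By (4.8), $W_{i+1}D_{i+1}\ge c\min\{W_{i+1}D_i,1\}$. Hence $W_{i+1}D_i\to0$, and (4.8) shows that $\Lambda_i\to0$.

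Group the iterations according to the integer $k$ for which $2^k\le W_{i+1}<2^{k+1}$. If iteration $b-1$ is the first of a group, then by (4.7) the other members contribute at most $C\sqrt{W_be_b}$ to $\sum\Lambda_i$. The contribution of the $k$-th group therefore tends to zero, and $\sum_{i<N}\Lambda_i=o(\log W_N)$. By (4.6), $e_N\ge W_N^{-o(1)}$, which is a contradiction. □

## 5. CONCLUSION

On the problems of Sections 3 and 4, and from the starting points specified there, the slowest truncation function of [1] gives an error of order $1/W$, and no one infinite schedule gives $o(1/W)$. Under (3.2), knowing the budget does not help either. For balls with identity Hessians it helps by a factor of order $W^a$, and the full gain requires an accurate inner solution near the start, followed by crude ones. This gain depends on how the constraints are written: if one active ball constraint is multiplied by a positive constant other than one, then (3.2) holds.

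Our lower bounds are local, and they concern algorithm (1.3), whose inner loop restarts from $z_i$. They do not apply to other direction finding subproblems, such as the quadratic one in [5]. We have not determined the optimal order when $p\ge2$ and the hypotheses of neither Section 3 nor Section 4 hold.
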